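# LIMITS OF EFFECTIVE INITIALIZATION FOR FOURTH-ORDER TENSORS: GAP-ETH HARDNESS AND SUM-OF-SQUARES LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regalia and Kofidis initialize the power method for a symmetric $p\times p\times p\times p$ tensor from its square unfolding. Their analysis guarantees a fraction $2\varsigma_1^2-1$ of the optimal value, where $\varsigma_1$ is a singular value computed along the way. Assuming the Gap Exponential Time Hypothesis, and allowing indefinite unfoldings, we show that no polynomial-time algorithm guarantees a larger constant, for any fixed lower bound on $\varsigma_1^2$ between $1/2$ and $1$. Under the same hypothesis, it takes time $p^{\Omega(\log\log p)}$ to tell whether the optimum equals the unfolding norm or lies below a fixed fraction of it, however small. Without any hypothesis, we construct tensors of the latter kind for which sum-of-squares certificates of degree $o(\log\log p)$ give no better bound than the unfolding norm.

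## 1. PROBLEM STRUCTURE

For a real symmetric tensor $\mathcal T$ of dimensions $p\times p\times p\times p$, write

$$f(\mathbf u)=\sum_{i,j,k,l}\mathcal T_{ijkl}\,u_iu_ju_ku_l,\qquad f_{\max}=\max_{\|\mathbf u\|=1}|f(\mathbf u)|.$$

A maximizer yields a best rank-one approximant of $\mathcal T$. The *square unfolding* $\mathbf T$ holds $\mathcal T_{ijkl}$ in row $(i,j)$ and column $(k,l)$, so that $f(\mathbf u)=(\mathbf u\otimes\mathbf u)^t\mathbf T(\mathbf u\otimes\mathbf u)$.

The initialization of Regalia and Kofidis [1], [2] takes a unit eigenvector $\xi_1$ of $\mathbf T$ whose eigenvalue has the largest modulus $\sigma_1>0$, and reshapes it into a symmetric $p\times p$ matrix. Let $\varsigma_1$ be the largest singular value of that matrix. The starting point $\mathbf u_0$ is an associated unit eigenvector. In an eigenbasis of $\mathbf T$, the vector $\mathbf u_0\otimes\mathbf u_0$ has weight $\varsigma_1^2$ on $\xi_1$ and weight $1-\varsigma_1^2$ elsewhere. Hence

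$$(2\varsigma_1^2-1)\,\sigma_1\;\le\;|f(\mathbf u_0)|\;\le\;f_{\max}\;\le\;\sigma_1. \tag{1}$$

In [1] the lower bound is stated for semidefinite $\mathbf T$, where it improves to $\varsigma_1^2\sigma_1$. The form (1) comes from the same expansion, and it covers mixtures with cumulants of both signs, such as the one simulated there.

**Problem 1** *Given that $\varsigma_1^2\ge s$, can an efficient algorithm guarantee a fraction of $f_{\max}$ better than $2s-1$? Can the upper bound $\sigma_1$ be efficiently improved when it is far from tight?*

Theorems 1 and 2 answer both questions negatively in the worst case, assuming the hypothesis below. Theorem 3 answers the second unconditionally for sum-of-squares bounds. We make no claim for tensors restricted to have a semidefinite unfolding or a convex $f$.

Computing $f_{\max}$ is NP-hard [3], and constant-gap hardness is known for related quartic problems [4], [5]. These results are not relative to $\sigma_1$: bounding one matrix that represents $f$ does not bound the other two pairings of its indices, and all three enter $\mathbf T$. Sum-of-squares lower bounds are known for random tensors [6], but there the bound does improve as the degree grows. The examples in [7], [8] defeat one particular method, the truncated higher-order SVD.

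The closest reduction we know is that of Leone, Eisert and Oliviero [9], who store a 3-SAT assignment in the matrix of a graph state. It shows that optimizing over stabilizer states is hard at an accuracy inverse-polynomial in the dimension. We also store assignments in symmetric matrices, but we obtain an arbitrarily large constant gap, and we obtain it for tensors with $\sigma_1=1$.

**Gap-ETH** [10], [11]. *There are constants $\delta,\gamma,D>0$ for which no algorithm solves the following in time $O(2^{\delta N})$. Given a 3-CNF formula on $N$ variables, each occurring in at most $D$ clauses, distinguish whether it is satisfiable or every assignment violates at least $\gamma N$ clauses.*

The usual statement asks only for $O(N)$ clauses; the reduction of [12] bounds the occurrences at linear cost. If the hypothesis is assumed for randomized algorithms, our conclusions hold for them too. Logarithms are to base 2, and input tensors have rational entries of $p^{O(1)}$ bits.

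We will use *direct sums* $f(\mathbf u)+f'(\mathbf y)$ of forms in disjoint variables. The maximum modulus of the sum on the unit sphere is $\max(f_{\max},f'_{\max})$. The nonzero eigenvalues of its unfolding are those of the two summands taken together.

**Example 1.** The form $3\|\mathbf y\|^4/(q+2)$ on $\mathbb R^q$ has maximum $3/(q+2)$. Its unfolding acts on $q\times q$ matrices by $Y\mapsto(\operatorname{tr}(Y)I+Y+Y^t)/(q+2)$, so $\sigma_1=1$. ◇

## 2. SUBSPACE CONSTRUCTION

Fix an integer $b\ge2$ and put $\beta=\binom b2$. A *system* consists of $M$ blocks of $\beta$ Boolean variables, together with a list of constraints. Each constraint involves at most four variables, which lie in distinct blocks. Call the system *far* if every assignment violates $2^{4b}$ constraints, no two of which meet a common block.

Regard the variables of block $j$ as the entries $A_j[k,l]$, $k<l$, of a symmetric $b\times b$ matrix over $\mathbb F_2$ with zero diagonal. An assignment $z$ then defines a block-diagonal matrix $A(z)$ of size $n=Mb$. Set

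$$X=\mathbb F_2^n\times\mathbb F_2^n,\qquad V_z=\{(a,A(z)a):a\in\mathbb F_2^n\}\subset X.$$

Split a point $x=(a,\alpha)\in X$ into blocks $(a_j,\alpha_j)\in\mathbb F_2^b\times\mathbb F_2^b$. We say that $x$ *reads* the variable $A_j[k,l]$ if $a_j$ is the unit vector $e_l$. The value read is $\alpha_j[k]$. Let $S$ be the set of points such that:

1. $a_j\cdot\alpha_j=0$ for every $j$;
2. $\alpha_j=0$ whenever $a_j=0$;
3. no constraint has all its variables read, with values that violate it.

Every point of $V_z$ meets the first two conditions and reads only values of $z$. Thus $V_z\subset S$ when $z$ satisfies the system. Conversely, as in birthday repetition [13], a rare inspection of each constraint suffices when many are violated:

**Property 1** *If the system is far, every affine subspace $W\subset X$ of dimension at least $n$ has $|W\cap S|\le\frac34|W|$.*

A nonzero function of degree at most two over $\mathbb F_2$ is nonzero on at least a quarter of its domain. We may therefore assume that every $a_j\cdot\alpha_j$ vanishes identically on $W$.

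Let $W_j$ be the projection of $W$ to block $j$, and let $P_j$ be the projection of $W_j$ to the coordinate $a_j$. Put $K_j=\{\kappa:W_j+(0,\kappa)=W_j\}$. For $(a_j,\alpha_j)\in W_j$ and $\kappa\in K_j$ we have

$$a_j\cdot\kappa=a_j\cdot(\alpha_j+\kappa)+a_j\cdot\alpha_j=0.$$

Hence $P_j\subset K_j^\perp$, and $\dim W_j=\dim P_j+\dim K_j\le b$. Since $W\subset\prod_jW_j$ has dimension at least $Mb$, equality holds throughout:

$$W=\prod_jW_j,\qquad |W_j|=2^b,\qquad P_j=K_j^\perp\ni0.$$

In particular, the blocks of a uniform point of $W$ are independent.

Call block $j$ *bad* if $W_j$ contains a point $(0,\alpha_j)$ with $\alpha_j\ne0$. If it is not bad, the fiber of $W_j$ over $0$ is $\{0\}$, so $W_j$ is the graph of a matrix $A_j$. Since $a_j\cdot A_ja_j$ vanishes identically, this matrix is symmetric with zero diagonal. Use these matrices as an assignment, filling the bad blocks arbitrarily, and choose $2^{4b}$ violated constraints on disjoint sets of blocks.

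If a chosen constraint meets a bad block, that block fails condition 2 with probability at least $2^{-b}$. Otherwise all its variables are read with probability at least $2^{-4b}$, and then condition 3 fails. These events are independent, so

$$|W\cap S|/|W|\le(1-2^{-4b})^{2^{4b}}<3/4.\qquad\diamond$$

The dimension hypothesis cannot be dropped, since $S$ contains the origin. We enforce it with a Fourier transform. Define a symmetric orthogonal matrix on $\mathbb R^X$ by

$$F_{(a,\alpha),(a',\alpha')}=2^{-n}(-1)^{a\cdot\alpha'+\alpha\cdot a'}.$$

Let $\mathbf v_z$ be the indicator of $V_z$, scaled to unit norm. Summing over $a'$, and using the symmetry of $A(z)$, gives $F\mathbf v_z=\mathbf v_z$ for every $z$. Let $\Pi$ be the orthogonal projector onto

$$E=\{\mathbf v\in\mathbb R^X:\ F\mathbf v=\mathbf v,\ \ \mathbf v(x)=0\text{ for all }x\notin S\}.$$

It is rational, it is computable in time $2^{O(n)}$, and $\Pi F=\Pi$. It fixes $\mathbf v_z$ whenever $z$ satisfies the system.

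We will apply $\Pi$ to *stabilizer states*, the complex unit vectors indexed by $\mathbb F_2^m$ that Clifford circuits produce from a basis vector. We need three standard facts about them (see [14]).

- Each has constant modulus on an affine subspace and vanishes elsewhere.
- Fixing some index bits leaves a multiple of a stabilizer state, possibly zero.
- Permutations of the index bits, and Hadamard transforms on any of them, preserve the class. The matrix $F$ is a product of such operations.

**Property 2** *If the system is far, every stabilizer state $\psi$ indexed by $X^r$ satisfies $\|\Pi^{\otimes r}\psi\|^2\le(3/4)^r$.*

We argue by induction, the case $r=0$ being trivial. The vector $\psi'=(F\otimes I)\psi$ is a stabilizer state with the same image under $\Pi^{\otimes r}$. Let $W$ and $W'$ be the projections of the supports of $\psi$ and $\psi'$ to the first factor $X$. Both are affine subspaces.

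Choose a nonzero slice $\mathbf v=\psi(\cdot,y)$. It is supported in $W$, and $F\mathbf v$ is supported in $W'$. The uncertainty argument of [15] gives

$$\|\mathbf v\|^2\le|W'|\,\|F\mathbf v\|_\infty^2\le4^{-n}|W'|\,\|\mathbf v\|_1^2\le4^{-n}|W|\,|W'|\,\|\mathbf v\|^2.$$

Exchanging $\psi$ and $\psi'$ if necessary, we may thus assume $|W|\ge2^n$.

Write $\psi=|W|^{-1/2}\sum_{x\in W}e_x\otimes\psi_x$, where each $\psi_x$ is a stabilizer state. Since $\Pi$ is a contraction that annihilates $e_x$ for $x\notin S$,

$$\|\Pi^{\otimes r}\psi\|^2\le\frac1{|W|}\sum_{x\in W\cap S}\|\Pi^{\otimes(r-1)}\psi_x\|^2\le\frac34\Big(\frac34\Big)^{r-1},$$

by Property 1 and the induction hypothesis. ◇

## 3. SYMMETRIC TENSOR CONSTRUCTION

We next need a tensor with $\sigma_1\le1$ whose form is large only on vectors correlated with a stabilizer state. Let $\mathbb F_4=\{0,1,\omega,\bar\omega\}$, with $\omega+\bar\omega=\omega\bar\omega=1$. For even $r$, identify $X^r$ with $\mathbb F_4^{nr}$ by sending each consecutive pair $(x,x')$ to $x+\omega x'$. This set has $p=4^{nr}$ points, and $V_z^r$ is an $\mathbb F_4$-linear subspace of it.

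Define a symmetric tensor $\mathcal G$ on this index set. Its entry is $1$ when the four indices coincide, $1/2$ when they are the four points of an affine line, and $0$ otherwise. (The same lines underlie the design codes in [16].) Its form is

$$g(\mathbf w)=\sum_{i,j}w_i\,w_j\,w_{\omega i+\bar\omega j}\,w_{\bar\omega i+\omega j}.$$

The map $(i,j)\mapsto(\omega i+\bar\omega j,\ \bar\omega i+\omega j)$ is an involution. The unfolding of $\mathcal G$ is the average of two permutation matrices, those of this map and of this map followed by a swap. Its norm is therefore at most 1. The normalized indicator of any $\mathbb F_4$-subspace has $g=1$. In particular,

$$g(\mathbf v_z^{\otimes r})=1\quad\text{for every }z. \tag{2}$$

For a real unit vector $\mathbf w$, a shift $h$, and an additive character $\chi$ of the index set, put

$$\widehat\Delta_h(\chi)=\sum_iw_iw_{i+h}\chi(i),\qquad \eta(\mathbf w)=\frac1p\sum_{h,\chi}\widehat\Delta_h(\chi)^4.$$

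The numbers $|\widehat\Delta_h(\chi)|$ are the moduli of the Pauli expectations of $\mathbf w$. We use the following inverse theorem: *there are absolute constants $c_0,C_0>0$ such that, for every such $\mathbf w$, some stabilizer state $\psi$ satisfies*

$$|\langle\psi,\mathbf w\rangle|^2\ge c_0\,\eta(\mathbf w)^{C_0}. \tag{3}$$

This is Theorem 22 combined with Proposition 12 of Bao, van Dordrecht and Helsen [17], with $C_0=224$. It builds on [18] and on the polynomial Freiman–Ruzsa theorem [19]. The link to $g$ is a purity calculation, in the spirit of the convolution tests of [20]:

**Property 3** *Every real unit vector satisfies $g(\mathbf w)^4\le\eta(\mathbf w)$.*

Form the matrix $Y_{kl}=w_iw_j$, where $(i,j)=(\omega k+\bar\omega l,\ \bar\omega k+\omega l)$. Then $g(\mathbf w)=\mathbf w^tY\mathbf w$, so $g(\mathbf w)^4\le\|YY^t\|_F^2$. Replacing $k$ by $k+h$ shifts $(i,j)$ by $(\omega h,\bar\omega h)$, whence

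$$(YY^t)_{k,k+h}=\sum_{\omega i+\bar\omega j=k}w_iw_{i+\omega h}\,w_jw_{j+\bar\omega h}.$$

This is a convolution in $k$. Writing $\chi_\omega(i)=\chi(\omega i)$, and similarly for $\bar\omega$, Parseval's identity gives

$$\|YY^t\|_F^2=\frac1p\sum_{h,\chi}\widehat\Delta_{\omega h}(\chi_\omega)^2\,\widehat\Delta_{\bar\omega h}(\chi_{\bar\omega})^2.$$

Multiplication by $\omega$ or $\bar\omega$ permutes both the shifts and the characters. The Cauchy–Schwarz inequality thus bounds the right-hand side by $\eta(\mathbf w)$. ◇

The tensor associated with a system is now defined by

$$f(\mathbf u)=g(Q\mathbf u),\qquad Q=\Pi^{\otimes r}. \tag{4}$$

**Property 4** *For $0<\varepsilon\le1/2$ there is an even $r=O(\log(1/\varepsilon))$, independent of the system, such that the tensor (4) has $\sigma_1\le1$ and*

- *$f_{\max}=1$ if the system is satisfiable;*
- *$f_{\max}\le\varepsilon$ if the system is far.*

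The unfolding of (4) is that of $\mathcal G$ compressed by the projector $Q\otimes Q$, so $\sigma_1\le1$. If $z$ satisfies the system, then $Q$ fixes $\mathbf v_z^{\otimes r}$, and (2) gives $f_{\max}=1$.

Suppose the system is far. By homogeneity it suffices to bound $|g(\mathbf w)|$ for unit vectors with $Q\mathbf w=\mathbf w$. Property 2 gives $|\langle\psi,\mathbf w\rangle|^2\le\|Q\psi\|^2\le(3/4)^r$ for every stabilizer state $\psi$. By (3) and Property 3,

$$c_0\,|g(\mathbf w)|^{4C_0}\le(3/4)^r.$$

Take the least positive even $r$ with $(3/4)^r\le c_0\varepsilon^{4C_0}$. ◇

**Theorem 1** *Assume Gap-ETH. There is a constant $c>0$ such that, for each fixed $0<\varepsilon\le1/2$, no algorithm running in time*

$$O\big(p^{\,c\log\log p/\log(1/\varepsilon)}\big)$$

*distinguishes $f_{\max}=1$ from $f_{\max}\le\varepsilon$ among symmetric fourth-order tensors with $\sigma_1=1$.*

For the proof, take a formula as in Gap-ETH, with $N$ large, and set $b=\lfloor\frac15\log N\rfloor$. Each variable shares a clause with at most $2D$ others. We can therefore color the variables with $2D+1$ colors so that those in a common clause have different colors. Cut each color class into blocks of size $\beta$, padding with unused variables. This gives a system with

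$$M\le N/\beta+2D+1,\qquad n=Mb=O(N/\log N).$$

The system is satisfiable if the formula is. Suppose instead that every assignment violates $\gamma N$ clauses. A block meets at most $D\beta$ clauses, so greedy selection finds $\gamma N/(3D\beta)$ violated clauses on disjoint sets of blocks. For large $N$ this exceeds $N^{4/5}\ge2^{4b}$, so the system is far.

Build the tensor of Property 4, and take its direct sum with Example 1 for $q=\lceil3/\varepsilon\rceil$. The result has $\sigma_1=1$, and it has $f_{\max}=1$ or $f_{\max}\le\varepsilon$ in the two respective cases. For large $N$ its dimension satisfies

$$\log p\le C\log(1/\varepsilon)\,\frac N{\log N},\qquad\log\log p\le\log N,$$

with $C$ independent of $\varepsilon$. The construction takes time $p^{O(1)}=2^{o(N)}$, and the supposed algorithm takes time $O(2^{cCN})$. Choosing $c<\delta/C$ contradicts Gap-ETH. ◇

*Remark:* Stopping the argument at Property 2 gives a statement about stabilizer states. Under Gap-ETH, for fixed $\varepsilon$, it takes time $2^{\Omega(m\log m)}$ to tell whether a given projector on $m$ qubits fixes some stabilizer state or has expectation at most $\varepsilon$ in all of them. The time bound in [9] is larger, but there the gap is exponentially small in $m$.

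## 4. INITIALIZATION

We now add a small component that attracts the initialization and makes the first inequality in (1) nearly an equality.

**Example 2.** Take a unit vector $(\varsigma,\varsigma')$ with positive entries and $\varsigma^2>1/2$, and a number $\tau>0$. Set

$$\begin{bmatrix}\lambda&\mu\\ \mu&\nu\end{bmatrix}=(2+\tau)\begin{bmatrix}\varsigma\\ \varsigma'\end{bmatrix}\begin{bmatrix}\varsigma&\varsigma'\end{bmatrix}-I. \tag{5}$$

This matrix has eigenvalues $1+\tau$ and $-1$, and $\lambda=(2+\tau)\varsigma^2-1>0$. On $\mathbb R\times\mathbb R^q$, consider

$$d(t,\mathbf y)=\lambda t^4+\frac{6\mu}{\sqrt q}\,t^2\|\mathbf y\|^2+\frac{3\nu}{q+2}\|\mathbf y\|^4.$$

Its unfolding acts as (5) on the orthonormal pair of matrices $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,I_q/\sqrt q)$. Its remaining eigenvalues are:

- $2\mu/\sqrt q$, on symmetric matrices coupling $t$ with $\mathbf y$;
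- $2\nu/(q+2)$, on traceless symmetric matrices in $\mathbf y$;
- $0$, on antisymmetric matrices.

For large $q$, therefore, $\sigma_1=1+\tau$ is simple and $\xi_1$ reshapes to $\operatorname{diag}(\varsigma,\ \varsigma'I_q/\sqrt q)$. We obtain

$$\varsigma_1=\varsigma,\qquad\mathbf u_0=(1,\mathbf 0),\qquad d_{\max}\le\lambda+O(q^{-1/2}).\qquad\diamond$$

**Theorem 2** *Assume Gap-ETH, and fix $0<s<1$ and $0<\varepsilon\le1$. Put $\rho=\max(2s-1,0)$. Consider the symmetric fourth-order tensors for which $\sigma_1$ is a simple singular value of $\mathbf T$ and $\varsigma_1^2\ge s$. No algorithm running in time $p^{o(\log\log p)}$ finds, for every such tensor, a nonzero $\mathbf u$ with*

$$|f(\mathbf u)|/\|\mathbf u\|^4\ge(\rho+\varepsilon)\,f_{\max}.$$

*By (1), the initialization $\mathbf u_0$ achieves the ratio $\rho$.*

To prove this, recall that rational points are dense on the unit circle. We can thus choose rational $\varsigma,\varsigma',\tau$ in Example 2 with $\varsigma^2>\max(s,1/2)$ and $\lambda\le\rho+\varepsilon/4$. Take $q$ to be a perfect square large enough that the conclusions of the example hold and $d_{\max}\le\rho+\varepsilon/2$. All these parameters are constants.

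Form the direct sum of $d$ with a tensor from Theorem 1, taken with parameter $\varepsilon/2$. That tensor has unfolding norm $1<1+\tau$. The sum therefore inherits $\sigma_1$, $\xi_1$ and $\varsigma_1$ from $d$, and it belongs to the stated class.

In the first case of Theorem 1, the sum has maximum at least 1, so the supposed algorithm returns a vector of value at least $\rho+\varepsilon$. In the second case, no unit vector has value above $\rho+\varepsilon/2$ in modulus. Evaluating the output distinguishes the two cases, contradicting Theorem 1. ◇

*Remark:* Theorem 2 places no restriction on the method, so it covers shifts, restarts and subsequent iterations within the time bound. The power iteration itself makes no progress on these tensors. The point $\mathbf u_0$ is a fixed point, and it is a strict local maximum once $3\mu/\sqrt q<\lambda$. In the satisfiable case, with $\lambda<1$, it is not a global maximum. The basin property observed in the simulations of [1] can thus fail with $\varsigma_1$ arbitrarily close to 1.

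## 5. SUM-OF-SQUARES BOUNDS

A *certificate of degree $k$* for the bound $f\le\lambda$ is an identity

$$\lambda-f(\mathbf u)=\sum_jq_j(\mathbf u)^2\quad\text{for all }\|\mathbf u\|=1,$$

in which the $q_j$ are polynomials of degree at most $k$. Factoring $\sigma_1I-\mathbf T$ shows that $f\le\sigma_1$ has a certificate of degree 2. The next result needs no complexity hypothesis.

**Theorem 3** *There is a constant $c>0$ with the following property. For each $0<\varepsilon\le1/2$ there are symmetric fourth-order tensors of arbitrarily large dimension $p$, with $\sigma_1=1$ and $f_{\max}\le\varepsilon$, for which no bound $f\le\lambda$ with $\lambda<1$ has a certificate of degree at most $c\log\log p/\log(1/\varepsilon)$.*

The proof adapts the method of Grigoriev [21] and Schoenebeck [22] for random parity equations. The degree of a character is replaced by a notion of rank.

*The system.* Let $b$ be large, and put $M=2^{5b}$ and $N=M\beta$. Draw $8N$ independent equations $B_i\cdot z=h_i$ over $\mathbb F_2$. Each row $B_i$ is a sum of four independent uniform unit vectors of $\mathbb F_2^N$, and each $h_i$ is an independent uniform bit.

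Let $\mathcal R_k\subset\mathbb F_2^N$ consist of the coefficient vectors of the linear functions

$$z\mapsto\sum_{j=1}^k\zeta_j\cdot A(z)a^{(j)},\qquad\zeta_j,\,a^{(j)}\in\mathbb F_2^n.$$

These sets are nested, and they satisfy $|\mathcal R_k|\le4^{nk}$ and $\mathcal R_k+\mathcal R_{k'}=\mathcal R_{k+k'}$. A single variable belongs to $\mathcal R_1$, so $B_i\in\mathcal R_4$. Put

$$\theta=1/2000,\qquad L=\lfloor\theta N/(4n)\rfloor=\lfloor\theta(b-1)/8\rfloor.$$

With probability tending to 1 as $b\to\infty$, the following all hold, where $|y|$ denotes Hamming weight.

- (a) Every assignment violates at least $2N$ equations.
- (b) Every block meets at most $64\beta$ equations.
- (c) At most $N$ equations draw twice from one block.
- (d) $y^tB\ne0$ for $1\le|y|\le2\theta N$, and $y^tB\notin\mathcal R_L$ for $\theta N<|y|\le2\theta N$.

Hoeffding's inequality bounds the failure probability of (a) by $2^Ne^{-N}$. Chernoff's bounds that of (b) by $Me^{-32\beta/3}$. The expected count in (c) is at most $48\beta$, so Markov's inequality applies.

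For (d), fix $y$ of weight $t$. Then $y^tB$ is a sum of $4t$ independent unit vectors. Splitting the sum into halves and applying Cauchy–Schwarz shows that its most likely value is zero. A zero sum requires the draws to be equal in pairs, which has probability at most $(4t/N)^{2t}$. There are at most $(8eN/t)^t$ choices of $y$. Any prescribed vector is therefore reached at weight $t$ with probability at most

$$(128e\,t/N)^t\le2^{-t}\qquad(t\le2\theta N).$$

The sum of the left-hand side over $1\le t\le2\theta N$ tends to zero, which gives the first claim. The second follows from $|\mathcal R_L|\le2^{\theta N/2}$ and a union bound over $t>\theta N$.

Fix such an outcome and delete the equations counted in (c). This preserves (d) and leaves a system in the sense of Section 2. Every assignment still violates $N$ equations. By (b), these include $N/(256\beta)=2^{5b-8}\ge2^{4b}$ equations on disjoint sets of blocks. The system is therefore far, and its tensor (4) has $\sigma_1\le1$ and $f_{\max}\le\varepsilon$.

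*A positive functional.* Let $\mathcal P_k$ be the span of the functions $\chi_\ell(z)=(-1)^{\ell\cdot z}$ with $\ell\in\mathcal R_k$. Then $\mathcal P_k\mathcal P_{k'}\subset\mathcal P_{k+k'}$. Call $y$ *light* if $|y|\le\theta N$. By (d), a vector has at most one representation $y^tB$ with $y$ light, and

$$y,y'\text{ light and }(y+y')^tB\in\mathcal R_L\quad\Longrightarrow\quad y+y'\text{ light}. \tag{6}$$

Define a linear functional $\Lambda$ on $\mathcal P_L$ by setting $\Lambda(\chi_\ell)=(-1)^{y\cdot h}$ if $\ell=y^tB$ with $y$ light, and $\Lambda(\chi_\ell)=0$ otherwise. Note that $\Lambda(1)=1$.

For $2k\le L$, relate $\ell,\ell'\in\mathcal R_k$ when $\ell+\ell'$ has a light representation. By (6) this is an equivalence relation. In each class fix a member $\ell_0$ and write $\ell+\ell_0=y_\ell^tB$ with $y_\ell$ light. Again by (6), $\Lambda(\chi_\ell\chi_{\ell'})$ equals $(-1)^{y_\ell\cdot h}(-1)^{y_{\ell'}\cdot h}$ within a class, and it vanishes between classes. Hence

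$$\Lambda(\phi^2)\ge0\qquad(\phi\in\mathcal P_k,\ 2k\le L). \tag{7}$$

Let $J_i=(1-(-1)^{h_i}\chi_{B_i})/2$ be the indicator that equation $i$ is violated. For $\ell\in\mathcal R_{L-4}$, (6) shows that $\ell$ has a light representation exactly when $\ell+B_i$ does. Thus $\Lambda(\chi_{\ell+B_i})=(-1)^{h_i}\Lambda(\chi_\ell)$, and

$$\Lambda(J_i\phi)=0\qquad(\phi\in\mathcal P_{L-4}). \tag{8}$$

*Transfer to the sphere.* As a function of $z$, each coordinate of $\mathbf v_z$ lies in $\mathcal P_1$, because

$$\mathbf v_z(a,\alpha)=2^{-3n/2}\sum_\zeta(-1)^{\zeta\cdot\alpha+\zeta\cdot A(z)a}.$$

The unit vector $\mathbf u_z=\mathbf v_z^{\otimes r}$ therefore has coordinates in $\mathcal P_r$.

The map $I-\Pi$ vanishes on $E$, so it factors through $\mathbf v\mapsto(F\mathbf v-\mathbf v,\ \mathbf v|_{X\setminus S})$. Since $F\mathbf v_z=\mathbf v_z$, each coordinate of $\mathbf v_z-\Pi\mathbf v_z$ is a fixed linear combination of the functions $\mathbf v_z(x)$ with $x\notin S$. If $x$ fails condition 1 or 2, this function is zero. If $x$ fails condition 3 at equation $i$, then $\mathbf v_z(x)=J_i(z)\mathbf v_z(x)$.

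Now expand $g((\Pi\mathbf v_z)^{\otimes r})-g(\mathbf v_z^{\otimes r})$ by replacing one of the $4r$ factors at a time. With (2), this gives

$$f(\mathbf u_z)-1=\sum_iJ_i(z)\phi_i(z),\qquad\phi_i\in\mathcal P_{4r}.$$

For large $b$ we have $4r+4\le L$, so (8) yields $\Lambda(f(\mathbf u_z))=1$.

Suppose $f\le\lambda$ has a certificate of degree $k\le L/(2r)$. Substitute $\mathbf u_z$ and apply $\Lambda$. By (7), $\lambda-1\ge0$. The degree-2 certificate for $\sigma_1$ shows in particular that $\sigma_1=1$.

Finally, $\log p=2rb\,2^{5b}$, so $\log\log p\le6b$ for large $b$. Since $L=\Theta(b)$ and $r=O(\log(1/\varepsilon))$, the bound $L/(2r)$ is at least $c\log\log p/\log(1/\varepsilon)$ for an absolute constant $c>0$. ◇

*Remark:* We have not shown that $\log\log p$ is the best possible growth rate in Theorems 1–3, nor that Gap-ETH can be weakened to the ordinary Exponential Time Hypothesis. The rate arises because a block uses $O(b)$ index bits to store $\binom b2$ variables, while reading a constraint has probability $2^{-O(b)}$. This limits $b$ to $O(\log N)$.

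## 6. REFERENCES

[1] P. A. Regalia and E. Kofidis, "The higher-order power method revisited: Convergence proofs and effective initialization," *Proc. ICASSP*, 2000.

[2] E. Kofidis and P. A. Regalia, "On the best rank-1 approximation of higher-order supersymmetric tensors," *SIAM J. Matrix Anal. Appl.*, vol. 23, pp. 863–884, 2002.

[3] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, 2013.

[4] A. W. Harrow and A. Montanaro, "Testing product states, quantum Merlin-Arthur games and tensor optimization," *J. ACM*, vol. 60, 2013.

[5] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," *Proc. STOC*, 2012.

[6] V. Bhattiprolu, V. Guruswami, and E. Lee, "Sum-of-squares certificates for maxima of random tensors on the sphere," arXiv:1605.00903.

[7] Z. Li, Y. Nakatsukasa, T. Soma, and A. Uschmajew, "On orthogonal tensors and best rank-one approximation ratio," arXiv:1707.02569.

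[8] M. Fahrbach and M. Ghadiri, "A tight lower bound for the approximation guarantee of higher-order singular value decomposition," arXiv:2508.06693.

[9] L. Leone, J. Eisert, and S. F. E. Oliviero, "The unbearable hardness of deciding about magic," arXiv:2602.22330.

[10] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[11] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *Proc. ICALP*, 2017.

[12] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, pp. 425–440, 1991.

[13] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," *Proc. CCC*, 2014.

[14] J. Dehaene and B. De Moor, "Clifford group, stabilizer states, and linear and quadratic operations over GF(2)," *Phys. Rev. A*, vol. 68, 042318, 2003.

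[15] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, pp. 906–931, 1989.

[16] P. K. Kothari and P. Manohar, "Exponential lower bounds for smooth 3-LCCs and sharp bounds for designs," *Proc. FOCS*, 2024.

[17] Z. Bao, P. van Dordrecht, and J. Helsen, "Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation," *Proc. STOC*, 2025; numbering as in arXiv:2410.21811, February 2025.

[18] S. Arunachalam and A. Dutt, "Polynomial-time tolerant testing stabilizer states," arXiv:2408.06289.

[19] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[20] K. Bu, W. Gu, and A. Jaffe, "Stabilizer testing and magic entropy via quantum Fourier analysis," arXiv:2306.09292.

[21] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, vol. 259, pp. 613–622, 2001.

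[22] G. Schoenebeck, "Linear level Lasserre lower bounds for certain k-CSPs," *Proc. FOCS*, 2008.
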